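# Limits of Random Matrix Sparsification for Lloyd's Heuristic with K-means++ Seeding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha (2018) showed that, under a spectral condition, an $n\times d$ data matrix can be randomly sparsified to $O(nk/\epsilon^9+d\log^4 n)$ entries so that an optimal k-means clustering of the sparse matrix is nearly optimal for the original. The purpose is to speed up Lloyd's heuristic. We show that the heuristic, seeded by k-means++ on the sparse matrix, needs far more entries.

Let $k$ be fixed, let $d\le n\le d^{O(1)}$, and suppose about $t$ entries are kept per point. For every matrix whose entries have comparable magnitudes, if $t\to\infty$ and $t=o(d^{2/3})$, the heuristic returns $k-1$ singletons and one giant cluster with probability tending to one. On a planted family satisfying the spectral condition, we determine the success probability up to logarithmic factors for all $t\ge Cd^{1/3}$. This shows that the exponent $2/3$ is sharp and that success is not monotone in $t$. For square matrices in this family, with $t\ge C\log d$, ties broken by index and empty clusters discarded, we also find the best trade-off between sparsity and restarts. For $k\ge3$ there are such matrices on which sparsification saves at most a constant factor.

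## 1. Introduction

K-means clustering asks for a partition of $n$ points in $\mathbb R^d$ into $k$ groups with the least total squared distance to the group means. In practice one uses Lloyd's heuristic (Lloyd, 1982), usually started from k-means++ seeds (Arthur & Vassilvitskii, 2007). The time per iteration is governed by the number of non-zero entries of the data matrix $A$. Sinha (2018) therefore proposed to cluster a sparse matrix $\tilde A$, obtained by the entrywise sampling of Achlioptas & McSherry (2007). Under the condition
$$\sum_{i\le\lceil k/\epsilon\rceil}\sigma_i^2(A)\le\tfrac12\|A\|_F^2,\tag{1}$$
keeping $O(nk/\epsilon^9+d\log^4n)$ entries makes an optimal clustering of $\tilde A$ a $(1+O(\epsilon))$-approximation for $A$. This guarantee needs an optimal or very nearly optimal clustering of $\tilde A$. The experiments in that paper use k-means++ and Lloyd's heuristic, with restarts.

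Other related work falls into three groups. The first compresses the data in other ways or changes the clustering method. Dimension reduction preserves the guarantee of any approximation algorithm (Cohen et al., 2015; Makarychev et al., 2019). Pourkamali-Anaraki & Becker (2017) sample entries but modify Lloyd's updates, and Even (2026) studies statistical and low-degree thresholds for clustering with missing entries. The second group shows that Lloyd's heuristic converges from good initial centers (Kumar & Kannan, 2010; Lu & Zhou, 2016). The third studies failures in high dimension. Points near the data mean become nearest neighbors of many others (Radovanović et al., 2010), and fluctuations of distances limit initialization at data points (Dasgupta & Schulman, 2007). Closest to our work, Silva-Sánchez & Lederman (2025) and Lederman et al. (2026) show that almost every partition of a very noisy Gaussian mixture is a fixed point of Lloyd's heuristic when $d\gtrsim n^3$.

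These results leave open how sparse the matrix can be if the unmodified heuristic is to work on it. We study this question for fixed $k$ and $d\le n\le d^{O(1)}$, with about $t$ entries kept per point. Our contributions are as follows.

- We show that for **every** matrix with entries of comparable magnitude, the heuristic returns $k-1$ singletons and one giant cluster with probability $1-o(1)$ when $t\to\infty$ and $t=o(d^{2/3})$. Up to logarithmic factors, the same holds for uniform or $\ell_1$ sampling after a Gaussian projection of any unit vectors (Theorem 1 and Corollary 2).
- We show that for square matrices with entries of comparable magnitude and $C\log d\le t\le cd^{1/3}$, with high probability **every** choice of seeds leads to a giant cluster (Theorem 2).
- We construct a family satisfying (1) and determine its success probability for $t\ge Cd^{1/3}$, up to constants away from $t\approx\sqrt d$ and up to logarithms there (Theorem 3). For $n=d$ and $t\ge C\log d$ this gives the optimal work with restarts. For $k\ge3$ it is $\Theta(d^{2/3})$ per point when the rows have equal norms. It is $\Theta(d)$, as without sparsification, when their supports vary in size by a small constant fraction (Corollary 1).

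The second result and the work bounds assume that ties are broken by index and that empty clusters are discarded. Our lower bounds concern this solver and are consistent with Sinha's theorem about optimal clusterings.

Section 2 gives notation and the sampling schemes, Section 3 states the algorithm, and Section 4 analyzes it. Section 5 applies the results to Sinha's setting, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation and probability basics

Throughout, $A\in\mathbb R^{n\times d}$ has rows $a_i$, with $n\ge d$ and $2\le k\le n/2$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Logarithms are natural, and $c,C$ are positive constants that may change from line to line. Besides the Chernoff and Bernstein bounds, we use three facts.

**(F1)** (Berry–Esseen.) Let $X$ be a sum of independent variables, each within $1$ of its mean, with $\operatorname{Var}X=\sigma^2>0$. Then $X$ lies in a given interval of length $h\ge1$ with probability at most $Ch/\sigma$.

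**(F2)** (The coupling bound of Le Cam, 1960.) Suppose independent trials each add $1$ to at most one of several counters, trial $j$ doing so with probability $x_j$. Then the counters are within total variation distance $\sum_jx_j^2$ of independent Poisson variables with the same means.

**(F3)** (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13.) An $n\times d$ matrix with independent centered entries of magnitude at most $2$ and variance at most $p$ has spectral norm at most $C(\sqrt{np}+\sqrt{\log n})$ with probability at least $1-1/n$.

### 2.2. K-means clustering

A clustering is a partition of the rows into at most $k$ clusters. Let $P$ be the orthogonal projection that replaces each row by the mean of its cluster. The cost of the clustering on $A$ is
$$\|A-PA\|_F^2=\|A\|_F^2-\|PA\|_F^2 .$$
Its *ratio* is this cost divided by the least cost of any clustering of $A$. The *score* of a center $\mu$ for a point $b$ is $2\langle b,\mu\rangle-\|\mu\|^2$, so the nearest center has the highest score.

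### 2.3. Random matrix sparsification

Independently for each non-zero entry, set $\tilde A_{ij}=A_{ij}/p_{ij}$ with probability $p_{ij}$. All other entries of $\tilde A$ are zero. We consider three schemes.

- *Uniform sampling* uses a common probability.
- *Non-uniform sampling* uses $p_{ij}=\max\{x_{ij},\sqrt{x_{ij}(8\log n)^4/n}\}$, capped at $1$, where $x_{ij}\propto A_{ij}^2$.
- *$\ell_1$ sampling* uses $p_{ij}\propto|A_{ij}|$. The modified non-uniform rule in Sinha's experiments reduces to this one.

Put
$$p=\max_{ij}p_{ij},\qquad t=pd,\qquad \lambda=p^2d=t^2/d.$$
Let $W$ be the largest value of $|A_{ij}|/p_{ij}$ over non-zero entries, and let $B=\tilde A/W$. A retained entry of $B$ has magnitude $w_{ij}=|A_{ij}|/(Wp_{ij})\le1$. We set $w_{ij}=0$ if $A_{ij}=0$. Row $b_i$ of $B$ has support $S_i$ and *weight* $T_i=\|b_i\|^2$.

Let $h$ be the least positive integer with $(e\lambda/h)^h\le n^{-3}$. Then
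$$\max\{1,\lambda\}\le h\le\lceil6\lambda+5\log n\rceil,\qquad\text{and } h=O(1)\text{ if }\lambda\le n^{-\Omega(1)}.\tag{2}$$
Two supports share $h$ columns with probability at most $\binom dhp^{2h}\le n^{-3}$. Hence, with probability at least $1-1/n$,
$$|\langle b_i,b_{i'}\rangle|\le|S_i\cap S_{i'}|\le h\qquad\text{for all }i\ne i'.\tag{3}$$

## 3. Lloyd's heuristic with random matrix sparsification

We study Sinha's algorithm with k-means++ and Lloyd's heuristic as the solver. Rescaling does not affect it, so we may run it on $B$.

> **Algorithm 1**
>
> **Input:** Data matrix $A$, number of clusters $k$, probabilities $p_{ij}$.
>
> **Output:** A clustering of the rows of $A$.
>
> 1. Sample $\tilde A$.
> 2. Choose a uniformly random row of $\tilde A$ as the first seed. Choose each of $k-1$ further seeds with probability proportional to its squared distance from the nearest earlier seed.
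> 3. Starting from the seeds, assign each row of $\tilde A$ to its nearest center and move each center to the mean of its cluster. Break ties toward the smallest index and discard empty clusters. Repeat until the clustering stops changing.

A *run* consists of steps 2 and 3. Restarts are independent runs on the same $\tilde A$.

## 4. Analysis of algorithm

Consider a matrix of signs. In the score of a seed, the information about the data lies in the inner product, whose mean is at most $t^2/d$ in magnitude. The weight of the seed fluctuates by $\sqrt t$. For $t\ll d^{2/3}$ the fluctuation dominates, and the lightest seed takes every non-seed point.

Restarts can find seeds of equal weight. However, if $t\ll\sqrt d$, the mean of the rows that meet a seed keeps a component of squared norm about $1/t$ on the seed's support. This exceeds $t^2/d$ when $t\ll d^{1/3}$.

We prove these two obstructions in Sections 4.1 and 4.2. Sections 4.3 and 4.4 show that both are tight.

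### 4.1. Relation between seed weights and the output

Call a seed *heavy* if its weight exceeds the least seed weight by more than $7h$.

**Lemma 1.** *Assume (3), and let the seeds be $k$ different rows.*

*(i) After the first assignment, every heavy seed is a singleton cluster.*

*(ii) If $k-1$ seeds are heavy, the first clustering is final.*

*(iii) If all weights lie in $[t/2,3t/2]$ and $h\le t/50$, a singleton cluster never changes.*

*Proof.* (i) Let $s_0$ be a lightest seed and let $s$ be heavy. For $i\notin\{s,s_0\}$,
$$\|b_i-b_s\|^2-\|b_i-b_{s_0}\|^2\ge T_s-T_{s_0}-4h>0.$$
Also, $b_s$ is at squared distance at least $T_s-2h>0$ from any mean of other rows. So row $s$ chooses its own center and row $s_0$ does not choose it.

(ii) The remaining cluster has at least $n/2$ rows, each of weight at most $d\le n$. Its mean $\mu$ therefore satisfies $\|\mu\|^2\le2+h\le3h$. For a row $i$ in this cluster, $\langle b_i,\mu\rangle\ge-h$. Hence, for every heavy seed $s$,
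$$\|b_i-\mu\|^2\le T_i+5h<T_i+T_s-2h\le\|b_i-b_s\|^2.$$
The heavy seeds stay in place as in (i).

(iii) Let $\{s\}$ be a cluster, and let $i$ lie in another cluster with $m$ rows and mean $\mu$. Expanding the square gives
$$\|b_i-\mu\|^2\le T_i+\frac{m-1}{m^2}\cdot\frac{3t}2+3h\le T_i+\frac{3t}8+3h.$$
This is less than $T_i+t/2-2h\le\|b_i-b_s\|^2$, so no row joins $s$. Row $s$ stays because $T_s>2h$. ∎

We say that the sampling is *$K$-dense* if $\sum_jp_{ij}w_{ij}^4\ge t/K$ for every row $i$. Necessarily $K\ge1$. Uniform sampling of a matrix of signs is $1$-dense.

**Theorem 1.** *For any matrix and any $K$-dense sampling, Algorithm 1 returns $k-1$ singletons and one cluster of all other rows with probability at least*
$$1-Ckh\sqrt{K/t},$$
*where $C$ is an absolute constant.*

*Proof.* Put $\eta=h\sqrt{K/t}$. We may assume $\eta\le1/10$. Then $t/K\ge100h$, and $p\le1/100$ because $h\ge pt$.

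The variance of $T_i$ is $\sum_jw_{ij}^4p_{ij}(1-p_{ij})\ge t/(2K)$. By (F1), $T_i$ lies in any given interval of length $h$ with probability at most $C\eta$. Cut the line into half-open cells of length $h$, and let $N_*$ be the largest number of weights in one cell. The rows are independent, so the variances of the cell counts sum to at most $n$. Therefore
$$\mathbb E N_*\le Cn\eta+\sqrt n\le(C+1)n\eta.$$

We also have $\mathbb ET_i\ge t/K$ and $\operatorname{Var}T_i\le\mathbb ET_i$. Chebyshev's inequality gives $\Pr[T_i<50h]\le4K/t$. By Markov's inequality, outside an event of probability at most $16K/t+1/n\le C\eta$, at least $3n/4$ rows have weight at least $50h$ and (3) holds. Fix such a $B$.

Suppose some seeds have been chosen, and let $x$ be their least weight. By (3), a non-seed row $i$ is at squared distance between $T_i+x-2h$ and $T_i+x+2h$ from the nearest seed. These squared distances sum to at least $(n/4)(x+48h)$. A row with $|T_i-x|\le7h$ contributes at most $2x+9h$, so it is drawn with probability at most $8/n$. There are at most $15N_*$ such rows.

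Thus, except with probability $120kN_*/n$, every new seed differs in weight from the current minimum by more than $7h$. By induction, $k-1$ seeds are then heavy. Apply Lemma 1 and average over $B$. ∎

The proof does not use the conventions on ties or empty clusters.

### 4.2. Relation between the support of the centers and cluster sizes

We now allow the initial centers to be chosen with full knowledge of $A$ and $\tilde A$. A *starting set* is the union of at most $m$ columns and the supports of at most $r$ rows. For a set $J$ of columns, let $R(J)$ be the set of rows whose supports meet $J$.

The next lemma combines unique-neighbor expansion (Sipser & Spielman, 1996) with an exposure argument of the kind used in bootstrap percolation (Janson et al., 2012).

**Lemma 2.** *For every $K\ge1$ there are $c,C>0$ with the following property. Suppose each position is retained independently with probability in $[p/K,p]$, that $t=pd\ge C\log n$, and that the integers $m\ge0$ and $r\ge1$ satisfy*
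$$m\log n+rt\le\frac{c\,d^2}{nt^2}.\tag{4}$$
*Put $\tau=t/(4K^3)$ and $M=1/(300K^3p)$. With probability $1-O(1/n)$:*

*(i) Every row has at most $2t$ retained positions and every column has at most $2np$.*

*(ii) For every set $Q$ of at most $M$ rows, at least $t|Q|/(4K)$ columns are retained in exactly one row of $Q$.*

*(iii) Every starting set lies in a set $J$ such that $|R(J)|\le M$ and*
$$\sum_{i'\in R(J)}|S_i\cap S_{i'}|\le\tau/4\qquad\text{for all }i\notin R(J).\tag{5}$$

*Proof.* Take $C$ large enough that $\tau\ge64\log n$. Part (i) follows from the Chernoff bound.

For (ii), fix $Q$. Independently, each column is retained in exactly one row of $Q$ with probability at least $|Q|(p/K)(1-pM)\ge|Q|p/(2K)$. The claim thus fails for $Q$ with probability at most $e^{-t|Q|/(16K)}\le n^{-3|Q|}$. Sum over non-empty $Q$.

For (iii), begin with a starting set $J_0$. While some row $i_s$ violates (5) for $J_{s-1}$, put $J_s=J_{s-1}\cup S_{i_s}$. Let
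$$L=r+\lceil32m\log n/\tau\rceil.$$
Under (i), for $s\le L$,
$$|J_s|\le m+2t(r+L)\le260K^3(m\log n+rt).$$
For small $c$, (4) then gives $|R(J_s)|\le2np|J_s|\le M$. It remains to show that no such process makes $L$ steps.

Fix the $m$ columns, the $r$ rows and a sequence $i_1,\dots,i_L$ in advance, and define $J_s$ as above. Let $\mathcal F_s$ record the retained positions in the $r$ rows, in the rows $i_1,\dots,i_s$, and in the columns $J_s$. Let $\mathcal E_s$ be the event that $i_s\notin R(J_{s-1})$, that $|R(J_{s-1})|\le M$, and that the sum $X_s$ in (5) for $i_s$ and $J_{s-1}$ exceeds $\tau/4$. Since $S_{i_s}\subseteq J_s$, this event is determined by $\mathcal F_s$.

Condition on $\mathcal F_{s-1}$, and suppose the first two requirements hold. Writing $\chi_{ij}$ for the retention indicators,
$$X_s=\sum_{j\notin J_{s-1}}\chi_{i_sj}\sum_{i'\in R(J_{s-1})}\chi_{i'j}.$$
Each indicator here is either known to be zero or unexposed. The unexposed ones are independent with means at most $p$. Consequently
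$$\mathbb E[e^{X_s}\mid\mathcal F_{s-1}]\le\bigl(1+p(e^{2pM}-1)\bigr)^d\le e^{\tau/8}.$$
Markov's inequality gives $\Pr[\mathcal E_s\mid\mathcal F_{s-1}]\le e^{-\tau/8}$. A union bound over the choices made in advance shows that all $L$ events occur for some choice with probability at most
$$d^mn^{r+L}e^{-\tau L/8}\le e^{-\tau L/16}\le n^{-4}.\qquad∎$$

**Theorem 2.** *Under the assumptions of Lemma 2, the following holds with probability $1-O(1/n)$. Give the retained positions any values with magnitudes in $[1/K,1]$. Start step 3 of Algorithm 1 from any centers that all vanish outside one starting set. Then in every iteration a single cluster contains all but at most $d/t$ rows.*

*Proof.* Take $J$ from Lemma 2(iii) and put $R=R(J)$. Rows outside $R$ are orthogonal to all initial centers, so they all choose the same one. Call its cluster the main cluster. We show by induction that it always contains these rows. This suffices because $|R|\le M\le d/t$.

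The main cluster has at least $n/2$ rows, so each coordinate of its mean has magnitude at most $4p$. Its score for any row is therefore at least
$$-2(2t)(4p)-16p^2d=-32\lambda.$$

Any other cluster $Q$ lies in $R$. By Lemma 2(ii), its mean $\mu$ satisfies $\|\mu\|^2\ge\tau/|Q|$. By (5), $\langle b_i,\mu\rangle\le\tau/(4|Q|)$ for $i\notin R$. Its score for such a row is at most
$$-\frac{\tau}{2|Q|}\le-\frac\tau{2M}=-37.5\lambda.$$
So every row outside $R$ chooses the main cluster again. ∎

For $n=d$ and $C\log d\le t\le c(d/k)^{1/3}$, this covers all choices of $k$ seeds at once. It also covers arbitrary initial centers with at most $cd/(t^2\log d)$ non-zero entries in total.

### 4.3. A planted family

Fix $k\ge2$, $\theta\in(0,1/2)$, $\epsilon\in(0,\theta/(4k)]$ and $\kappa\ge1$. From now on constants may depend on these parameters. Assume
$$d\le n\le d^\kappa,\qquad C\log d\le t\le d,\qquad 0\le\delta\le\delta_0,\tag{6}$$
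where $\delta_0\le1/10$ is a small constant. "With high probability" means with probability $1-o(1)$ as $d\to\infty$, uniformly over (6).

Put $k'=\lfloor k/2\rfloor$ and let $d$ be a multiple of $\binom k{k'}$. Label the columns by the $k'$-subsets $Z_j\subset[k]$, using each subset equally often. For $z\in[k]$ define
$$v_z(j)=\sqrt\theta\,\frac{k\,\mathbf 1[z\in Z_j]-k'}{\sqrt{k'(k-k')}}.$$
Then $|v_z(j)|\le\sqrt{2\theta}<1$ and $\sum_zv_z=0$. Moreover $\langle v_z,v_l\rangle=dG_{zl}$, where $G_{zz}=\theta$ and $G_{zl}=-\theta/(k-1)$ for $l\ne z$.

The rows of $A$ are independent. Row $i$ draws a uniform class $z_i\in[k]$ and, independently, a uniform density $y_i\in[1-\delta,1]$. Given these, its entries are independent, with
$$\Pr[A_{ij}=\pm1]=y_i\,\frac{1\pm v_{z_i}(j)}2,\qquad\Pr[A_{ij}=0]=1-y_i .$$
All three schemes keep each non-zero entry of $A$ with a common probability $p$. So $B$ has the same description as $A$, with $py_i$ in place of $y_i$.

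Let $V$ have rows $v_{z_i}$, let $D=\operatorname{diag}(y_i)$, and put $u_z=pv_z$. Note that $\|u_z\|^2=\theta\lambda$ and $\|u_z-u_l\|^2\ge2\theta\lambda$ for $l\ne z$. With high probability every class has $(1+o(1))n/k$ rows and, by (F3),
$$\|A-DV\|_2\le C\sqrt n,\qquad\|B-pDV\|_2\le C\sqrt{np}.\tag{7}$$
Hence the mean $\mu_Q$ of any non-empty set $Q$ of rows of $B$ satisfies
$$\Bigl\|\mu_Q-\frac1{|Q|}\sum_{i\in Q}u_{z_i}\Bigr\|\le C\sqrt{np/|Q|}+\delta\sqrt\lambda.\tag{8}$$

A clustering is *successful* if its ratio is at most $1+\epsilon$. Row $i$ is *misplaced* if it is not in cluster number $z_i$.

**Lemma 3.** *If the constants $\xi>0$ and $\delta_0$ are small enough, then with high probability:*

*(i) $A$ satisfies (1), and every optimal clustering of $\tilde A$ is successful.*

*(ii) Every clustering with at most $\xi n$ misplaced rows is successful.*

*(iii) No clustering with a singleton is successful.*

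*(iv) A clustering with a cluster of $n-o(n)$ rows has ratio $1/(1-\theta)+O(\delta)+o(1)$.*

*Proof.* With high probability $\|A\|_F^2=(1-\delta/2+o(1))nd$. By (7), for every orthogonal projection $P$ of bounded rank, both $\|PA\|_F$ and $\|PB\|_F/p$ are within $(\delta+o(1))\sqrt{nd}$ of $\|PV\|_F$. Since $\|V\|_F^2=\theta nd$ and $\theta<1/2$, condition (1) follows. We also get, uniformly over clusterings,
$$\frac{\|A-PA\|_F^2}{nd}=1-\theta+\frac{\|V-PV\|_F^2}{nd}+O(\delta)+o(1).\tag{9}$$
The class partition has $PV=V$. An optimal clustering of $B$ maximizes $\|PB\|_F$, so it has $\|V-PV\|_F^2\le(O(\delta)+o(1))nd$. This proves (i).

In case (ii), $\|V-PV\|_F^2\le4\theta\xi nd$.

In case (iii), the $k$ open balls of radius $\sqrt{\theta d/2}$ around the $v_z$ are disjoint. At most $k-1$ clusters remain besides the singleton, so one ball contains none of their means in $V$. Thus $\|V-PV\|_F^2\ge(\theta/(2k)-o(1))nd$.

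In case (iv), $\sum_zv_z=0$ gives $\|PV\|_F^2=o(nd)$. Each claim now follows from (9). ∎

Call centers $\mu_1,\dots,\mu_k$ *$\beta$-separated* if
$$\|u_z-\mu_l\|\ge\|u_z-\mu_z\|+\beta\sqrt\lambda\qquad\text{for all }l\ne z.$$
The next lemma follows the argument of Kumar & Kannan (2010).

**Lemma 4.** *Fix $\beta>0$. If $\delta_0$ is small enough, then with high probability, once the centers are $\beta$-separated, every later clustering is successful.*

*Proof.* We may assume $\beta\le\sqrt\theta$. Let $N=B-pV$, with rows $N_i$. By (7), $\|N\|_2^2\le C(1/t+\delta^2)n\lambda$. If a row $i$ of class $z$ chooses center $l\ne z$, then
$$2\langle N_i,\mu_l-\mu_z\rangle\ge\|u_z-\mu_l\|^2-\|u_z-\mu_z\|^2\ge\beta\sqrt\lambda\,\|\mu_l-\mu_z\|.$$
For each pair $(z,l)$, at most $4\|N\|_2^2/(\beta^2\lambda)$ rows satisfy this. The misplaced fraction is therefore $O(\beta^{-2}(1/t+\delta^2))$, and Lemma 3(ii) applies.

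By (8), each new center $\mu_l$ is within $(O(\delta+\delta^2/\beta^2)+o(1))\sqrt\lambda$ of $u_l$. So the new centers are again $\beta$-separated, and we conclude by induction. ∎

We now identify seeds that reach such centers. Given constants $\lambda_0<\lambda_1$ and a positive integer $g$, call seeds $s_1,\dots,s_k$ *aligned* if $s_l$ has class $l$ for each $l$ and:

- for $\lambda\ge\lambda_1$, their weights differ by at most $\theta\lambda/2$;
- for $\lambda\le\lambda_0$, their weights are equal;
- for $\lambda_0<\lambda<\lambda_1$, we have $T_{s_l}=T_{s_1}+2g-1$ for all $l\ge2$.

**Lemma 5.** *There are constants $\lambda_0,\lambda_1,g,\beta,C>0$ such that, if $\delta_0$ is small enough and $t^3\ge Cd$, then with high probability all aligned seeds give $\beta$-separated centers after one iteration.*

*Proof.* By Bernstein's inequality, with high probability all rows satisfy (3) and, for all $z$,
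$$|T_i-t|\le(\delta+t^{-1/4})t,\qquad|\langle b_i,v_z\rangle-tG_{z_iz}|\le(\delta+t^{-1/4})t.\tag{10}$$
Fix $k$ indices and condition on those rows only, assuming that they are aligned and satisfy (3) and (10). Let $q_{lz}$ be the probability that an independent row $b$ of class $z$ chooses seed $l$. Put
$$q_l=\sum_zq_{lz},\qquad\nu_l=\sum_z\frac{q_{lz}}{q_l}\,u_z.$$

We claim that $q_l\ge c\min\{1,\lambda\}$ and that the $\nu_l$ are $2\beta$-separated. The lemma follows from this claim. Indeed, $n\min\{1,\lambda\}\ge d^{2/3}$. By Bernstein's inequality and a union bound over the $n^k$ choices of indices, cluster $l$ receives $(n/k)(q_{lz}+o(q_l))$ rows of class $z$. By (8), its mean is within
$$\Bigl(O\bigl(\sqrt{1/t+d/t^3}\bigr)+\delta+o(1)\Bigr)\sqrt\lambda\le\beta\sqrt\lambda/2$$
of $\nu_l$, provided $t^3/d$ is large and $\delta_0$ is small.

To prove the claim, write $Y_l=\langle b,b_{s_l}\rangle$.

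*Case 1: $\lambda\ge\lambda_1$.* Given the density of $b$, (10) shows that $Y_l$ has mean $\lambda(G_{zl}+O(\delta)+o(1))$ and variance at most $2\lambda$. By Chebyshev's inequality, with probability $1-O(1/\lambda_1)$ every $Y_l$ is within $\theta\lambda/4$ of $\lambda G_{zl}$. Seed $z$ then has the highest score, by a margin of at least $\theta\lambda/2$. Thus $q_{zz}=1-O(1/\lambda_1)$ and $\|\nu_l-u_l\|=O(\sqrt\lambda/\lambda_1)$. The claim holds for large $\lambda_1$.

For the other two cases we use a Poisson approximation. Let $U_l^+$ and $U_l^-$ count the columns where $b$ and $b_{s_l}$ are both non-zero with equal and opposite signs, respectively. Then $Y_l=U_l^+-U_l^-$.

Here $h=O(\log d)$, so $b$ meets a column shared by two seeds with probability at most $k^2hp=o(\lambda)$. On the other columns, (F2) applies, given the density of $b$, with error at most $2ktp^2=o(\lambda)$. Changing a Poisson mean by $x$ changes its law by at most $|x|$. By (10), the counters are therefore within total variation distance $(O(\delta)+o(1))\lambda$ of independent Poisson variables with means $\lambda(1\pm G_{zl})/2$.

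*Case 2: $\lambda\le\lambda_0$.* If all counters vanish, $b$ chooses seed $1$. If they sum to one, then $U_l^+=1$ sends $b$ to seed $l$, $U_1^-=1$ sends it to seed $2$, and $U_l^-=1$ with $l\ge2$ sends it to seed $1$. A larger sum has probability $O(\lambda^2)$ in the Poisson model. So, up to relative errors $O(\lambda_0+\delta)+o(1)$,
$$q_{1z}=1,\qquad q_{2z}=\tfrac\lambda2(2+G_{z2}-G_{z1}),\qquad q_{lz}=\tfrac\lambda2(1+G_{zl})\quad(l\ge3).$$
With $\alpha=\theta/(k-1)$, these values give
$$\nu_1=0,\qquad\nu_2=\tfrac\alpha2(u_2-u_1),\qquad\nu_l=\alpha u_l\quad(l\ge3).$$

Consider the point $u_z$. The center $\nu_1$ has score zero. If $z\ge2$, then $\nu_z$ has positive score because $0<\alpha<1$. Every $\nu_l$ with $l\notin\{1,z\}$ has negative score because $\nu_l\ne0$ and $\langle u_z,\nu_l\rangle\le0$. Thus $\nu_z$ is strictly nearest to $u_z$.

After division by $\sqrt\lambda$, all distances in this configuration depend only on $k$ and $\theta$. The margin is therefore a positive constant, and it survives the errors when $\lambda_0$ and $\delta_0$ are small.

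*Case 3: $\lambda_0<\lambda<\lambda_1$.* Work first in the Poisson model. Seed $l\ge2$ beats seed $1$ exactly when $Y_l-Y_1\ge g$, which requires $U_l^++U_1^-\ge g$. This sum is Poisson. Its mean is at most $\lambda$ if $z\ne l$, and equals $\phi\lambda$ if $z=l$, where $\phi=1+k\theta/(2(k-1))>1$. Hence
$$q_{lz}\le\frac{\lambda^g}{g!}\quad(l\ge2,\ z\ne l),\qquad q_{1z}\ge1-k\frac{(\phi\lambda_1)^g}{g!}.$$
Conversely, $b$ chooses seed $l$ if $U_l^++U_1^-=g$, $U_l^+\ge1$ and all other counters vanish. The counter means sum to $k\lambda$, and the mean of $U_1^-$ is at most $\lambda$. So
$$q_{ll}\ge e^{-k\lambda_1}(\phi^g-1)\frac{\lambda^g}{g!}\qquad(l\ge2).$$

For large $g$, the centers $\nu_1,\dots,\nu_k$ are thus within an arbitrarily small multiple of $\sqrt\lambda$ of $0,u_2,\dots,u_k$. The latter centers are $(\sqrt2-1)\sqrt\theta$-separated. Fix such a $g$. Since $\lambda>\lambda_0$, every $q_l$ is now at least a positive constant, so the Poisson approximation preserves the claim when $\delta_0$ is small. ∎

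### 4.4. Main result

Given $A$ and $\tilde A$, let $\pi$ be the probability that one run is successful. Put $\Delta=\sqrt t+\delta t$.

**Theorem 3.** *There are constants $c,C,\delta_0>0$ such that, under (6), the planted family has the following properties with high probability.*

*(i) $A$ satisfies (1), and every optimal clustering of $\tilde A$ is successful.*

*(ii) If $t^3\le cd^2/n$, every choice of seeds gives ratio $1/(1-\theta)+O(\delta)+o(1)$. In particular, $\pi=0$.*

*(iii) $\pi\le C\,(h/\Delta)^{k-1}$.*

*(iv) If $t^3\ge Cd$, then $\pi\ge c\,\min\{1,(1+\lambda)/\Delta\}^{k-1}$.*

*These statements also hold if runs are stopped after two assignment steps.*

*Proof.* Part (i) is Lemma 3(i). For (ii), condition on the densities, apply Theorem 2 with $K=2$, $m=0$ and $r=k$, and use Lemma 3(iv).

For the remaining parts, the Chernoff bound shows that with high probability all weights lie in $[t/2,3t/2]$. Moreover, given one row and the class and density of another, the two rows differ in each coordinate independently with probability at least $0.9p(1-\sqrt{2\theta})/2$. So with high probability all squared distances between rows lie in $[ct,6t]$. Each ordered $k$-tuple of different rows is then drawn by k-means++ with probability $\Theta(n^{-k})$.

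(iii) Since $\Delta\le2t$, we may assume $h\le t/50$, and hence $p\le1/50$. Given $y_i$, the weight $T_i$ is binomial with parameters $d$ and $py_i$. By (F1), $\Pr[T_i=x]\le C/\sqrt t$. For $\delta>0$ we also have
$$\Pr[T_i=x]\le\frac1{\delta p}\int_0^1\binom dxs^x(1-s)^{d-x}\,ds\le\frac1{\delta t}.$$
Thus $\Pr[T_i=x]\le C/\Delta$. Since $nh/\Delta\ge\sqrt d/2$, the Chernoff bound shows that with high probability, for every integer $x$, at most $Cnh/\Delta$ weights lie within $7h$ of $x$.

By Lemmas 1 and 3(iii), a successful run has no heavy seed. All its seeds therefore have weight within $7h$ of the first seed. There are at most $n(Cnh/\Delta)^{k-1}$ such tuples.

(iv) By Lemmas 4 and 5, aligned seeds are successful from the second assignment on. We count them. Put $\eta=\min\{1,(1+\lambda)/\Delta\}$, and note that $n\eta\ge\sqrt d$.

The weight of a row is independent of its class and has variance at most $\Delta^2$. With probability at least $3/4$ it lies within $2\Delta$ of its mean. Cover this range by $F\le C/\eta$ disjoint bins. The bins are single integers if $\lambda<\lambda_1$, and intervals of length $\theta\lambda/2$ otherwise. The bins of probability $f\ge1/(4F)$ have total probability at least $1/2$. With high probability, each of them contains at least $cnf$ rows of every class.

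If $\lambda_0<\lambda<\lambda_1$, we need the same for these bins shifted by $2g-1$. In this case $t=O(\sqrt d)$. For $0\le x<2t-1$ and every density $y$, consecutive binomial probabilities have ratio
$$\frac{(d-x)py}{(x+1)(1-py)}\ge\frac13 .$$
So the shift loses at most the constant factor $3^{2g}$.

In all cases, the number of aligned tuples is at least
$$\sum(cnf)^k\ge\tfrac12(cn)^k(4F)^{-(k-1)}=\Omega(n^k\eta^{k-1}),$$
where the sum is over the selected bins. ∎

By (2), parts (iii) and (iv) determine $\pi$ within a factor $O(\log^{k-1}d)$ whenever $t^3\ge Cd$. The factor is constant if $t\le d^{1/2-\Omega(1)}$ or $t\ge\sqrt{d\log d}$. For $n=d$, $\delta=0$ and $t=d^x$ with $x$ fixed, we obtain:

| Exponent $x$ | Success probability $\pi$ |
|---|---|
| $0<x<1/3$ | $0$ |
| $1/3<x<1/2$ | $\Theta(t^{-(k-1)/2})$ |
| $1/2<x<2/3$ | $\Theta((t^{3/2}/d)^{k-1})$ |
| $2/3\le x\le1$ | $\Theta(1)$ |

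In the second range, keeping more entries makes success less likely.

Each run reads all $\Theta(nt)$ retained entries, and a run stopped after two assignments takes $O(nt)$ time. The expected number of runs up to the first success is $1/\pi$. We therefore call $t/\pi$ the *work per point*.

**Corollary 1.** *For the planted family with $n=d$, the least work per point over $C\log d\le t\le d$ has the following order.*

| | $k=2$ | $k\ge3$ |
|---|---|---|
| $\delta=0$ | $d^{1/2}$ | $d^{2/3}$ |
| $\delta=\delta_0$ | $d^{2/3}$ | $d$ |

*That is, every choice of $t$ needs this much work up to a constant with high probability, and some choice attains it.*

*Proof.* We have $\Delta=\Theta(t^\omega)$, where $\omega=1/2$ in the first row and $\omega=1$ in the second. Put $k_0=\min\{k-1,2\}$. The claimed order is $d^{(1+\omega k_0)/3}$.

For $t\le cd^{1/3}$ the work is infinite. Otherwise, Theorem 3(iii) and $\pi\le1$ show that it is at least $c\max\{t,\ t(t^\omega/h)^{k_0}\}$. We use (2) in three ranges.

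- For $cd^{1/3}\le t\le d^{0.45}$ we have $h=O(1)$, so the work is $\Omega(t^{1+\omega k_0})$.
- For $d^{0.45}\le t\le d^{0.55}$ we have $h=O(d^{0.1})$. Since $k_0\le1+\omega k_0$, the work is $\Omega(d^{0.35(1+\omega k_0)})$.
- For $t\ge d^{0.55}$ we have $h=O(t^2/d)$. The function $t(dt^{\omega-2})^{k_0}$ is non-increasing and equals $t$ at $t=d^{1/(2-\omega)}$. So the work is $\Omega(d^{1/(2-\omega)})$.

Each bound is at least the claimed order. For the upper bounds, apply Theorem 3(iv) with $t=Cd^{1/3}$ if $k=2$, and with $t=d^{1/(2-\omega)}$ if $k\ge3$. ∎

Without sparsification we have $t=d$ and $\pi=\Theta(1)$. So for $k\ge3$ and $\delta=\delta_0$, no sampling rate in this range improves on the dense algorithm by more than a constant factor.

## 5. Consequences for Sinha's setting

We report no experiments. Instead, we apply Theorem 1 to two classes of inputs. The second uses the random projection step from Sinha's experiments.

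**Corollary 2.** *Let $k$ be fixed and $d\le n\le d^\kappa$. In each of the following cases, any fixed number of runs all return $k-1$ singletons and one giant cluster, with probability $1-o(1)$.*

*(i) All entries of $A$ are non-zero with magnitudes within a constant factor of each other, any of the three schemes is used, $t\to\infty$ and $t=o(d^{2/3})$.*

*(ii) $A=X\Gamma$, where $X$ is any matrix with unit rows and $\Gamma$ has $d$ columns of independent standard normal entries. Uniform or $\ell_1$ sampling is used, $t/\log^2d\to\infty$ and $t=o((d/\log d)^{2/3})$.*

*Proof.* In case (i), all $p_{ij}$ are $\Theta(p)$ and all $w_{ij}$ are $\Theta(1)$. So the sampling is $O(1)$-dense.

In case (ii), each row of $A$ consists of independent standard normal entries. With high probability all entries are $O(\sqrt{\log d})$, and each row has at least $d/4$ entries of magnitude at least $1$. Both schemes are then $O(\log^2d)$-dense.

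By (2), $h=O(1)$ for $t\le d^{0.4}$, and $h=O(t^2/d+\log d)$ otherwise. In both cases $h\sqrt{K/t}\to0$. Apply Theorem 1 and a union bound over the runs. ∎

Such an output improves on the cost of a single cluster by at most $4k\max_i\|a_i\|^2$. On the planted family with $\delta=0$, its ratio tends to $1/(1-\theta)$, which can be arbitrarily close to $2$. No worse ratio is possible under (1), because the optimal cost is at least $\sum_{i>k}\sigma_i^2(A)\ge\|A\|_F^2/2$.

This also bears on Sinha's second open question, whether a $\gamma$-approximation for $\tilde A$ is a $\gamma(1+\epsilon)$-approximation for $A$ when $\gamma>2$. Under (1) it is, since every clustering is a $2$-approximation.

The difficulty lies at smaller $\gamma$. On the planted family, (7) gives $\|PB\|_F^2=O(n\lambda)$ for all clusterings, while $\|B\|_F^2=\Theta(nt)$. So every clustering is a $(1+o(1))$-approximation for $\tilde A$ when $p=o(1)$. Taking $\theta$ near $1/2$ shows that for fixed $\gamma>1$ with $\gamma(1+\epsilon)<2$, the additional spectral restriction on $\gamma$ in Sinha's Corollary 1 cannot be dropped.

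## 6. Conclusion

We showed that a sparsified matrix can have a nearly correct optimal clustering long before Lloyd's heuristic with k-means++ seeding can find one. For fixed $k$, polynomial $n$ and entries of comparable magnitude, a run collapses with high probability when $t\to\infty$ and $t=o(d^{2/3})$, and this exponent is sharp. On square planted matrices we determined how much restarts can recover. The obstruction comes from the initialization: by Lemma 4, $O(\log d)$ entries per point suffice on the planted family once good centers are supplied.

Two questions remain open. (a) Theorem 2 rules out all seeds for $C\log n\le t\le c(d^2/(nk))^{1/3}$, which is tight when $n=d$ and $k$ is fixed. Is $d^{1/3}$ still the threshold when $n$ is a larger power of $d$? (b) Hartigan's method avoids the fixed points found by Lederman et al. (2026). Does it also need polynomially many entries per point when seeded from the sparse matrix?
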